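# Asymptotic Joint Optimality of Dead Reckoning for Symmetric Tumbling Self-Propelled Particles at Large Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensing unit observes a self-propelled particle and pays a cost $c$ whenever it reports the state to a remote estimator. Silence carries information, which makes the joint design of the two units non-convex. We determine the joint optimum for large $c$, in every dimension $d$. We assume that the turning law is mirror symmetric and has a uniform component, and that the speed has all moments (and a nonsingular law if $d=1$). Unimodality is not required. Dead reckoning, which ignores silence, comes within $O(c^{-1/4+\epsilon})$ per step of the joint optimum on every horizon $N\ge\sqrt c$ when it is used with its best transmission policy. The optimal long-run cost per step is $\sigma\sqrt{2dc/(d+2)}+O(1)$ for an explicit $\sigma$, and a fixed distance threshold attains it up to a bounded term. The proof cuts the motion into random blocks with exactly unimodal displacements, then folds an arbitrary estimator across randomly placed mirrors.

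## I. Introduction

Let a self-propelled particle (SPP) have position $z_k\in\mathbb R^d$ and heading $u_k$, a unit vector, at time $k$. At each step it draws a speed $v_k\ge0$ and a new heading $u_{k+1}$ from a law $K(u_k,\cdot)$, and moves to
$$z_{k+1}=z_k+v_ku_{k+1}.$$
A sensing unit sees $x_k=(z_k,u_k)$ and either sends it to a remote estimator ($R_k=1$) or stays silent ($R_k=0$). Both units know $x_0$. The estimator outputs a state $\hat x_k=(\hat z_k,\hat u_k)$, and together they incur the cost
$$\mathbb E\sum_{k=1}^N\big[D(x_k,\hat x_k)+cR_k\big],\qquad D(x,\hat x)=|z-\hat z|^2+\omega|u-\hat u|^2, \tag{1}$$
where $\omega\ge0$. Let $J_N^*$ be the infimum of (1) over all causal, possibly randomized, transmission policies and estimation rules.

For $d=2$, $\omega=2$ and $u_{k+1}=e^{i\phi_k}u_k$, this is the problem of Park and Martins [1] with a constant transmission cost. Under regularity hypotheses, they proved that a jointly optimal solution exists. They also gave a Lloyd-type procedure whose non-degenerate limits are person-by-person optimal. They left open the value of the joint optimum and how to approach it.

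### A. Outline of Main Results

Under Assumption II.1 below (symmetry, tumbling and moments), there are scalars $\rho,\mu$ with $\mathbb E[u_{k+1}\mid u_k]=\rho u_k$ and $\mathbb E[v_ku_{k+1}\mid u_k]=\mu u_k$. Put
$$\ell=\frac{\mu}{1-\rho},\qquad \sigma^2=\mathbb Ev_0^2+2\ell\,\mathbb Ev_0 .$$
If the last transmission was at time $t$, *dead reckoning* outputs
$$\hat z_k=z_t+\ell(1-\rho^{k-t})u_t,\qquad \hat u_k=u_t .$$
Thus $\hat z_k=\mathbb E[z_k\mid x_t]$, with no inference from silence. Let $J_N^{\rm dr}$ be the least cost attainable with this estimator. Computing it is an ordinary dynamic program.

We prove the following under Assumption II.1.

1. For each $\epsilon>0$, all large $c$ and **every** horizon $N$ (Theorem III.8),
$$0\le J_N^{\rm dr}-J_N^*\le c^{\epsilon}\big(c^{1/4}+Nc^{-1/4}\big).$$
The same bound holds for the procedure of [1] when it is started from dead reckoning.

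2. As $c\to\infty$ (Theorem IV.1),
$$\lim_{N\to\infty}\frac{J_N^*}{N}=\lambda_c+O(1),\qquad \lambda_c=\sigma\sqrt{\frac{2dc}{d+2}} .$$
This is attained, up to a bounded term, by holding the last report and transmitting once the particle has moved a distance $\beta_c=\big((2+4/d)\sigma^2c\big)^{1/4}$ from it.

So the optimal long-run cost per step grows without bound, while the gain from interpreting silence tends to zero. These results are asymptotic, and we do not compute how large $c$ must be. Particles that prefer to turn in one direction are not covered.

### B. Paper Organization

Section II gives the assumptions and the reduction to stopping problems. Section III proves that dead reckoning is nearly optimal. Section IV evaluates the optimal cost and treats an animal-tracking model. The lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Notation and Terminology

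- We write $b=c^{1/4}$ and $y^+=\max(y,0)$.
- Constants $C$, implied constants, and the meaning of "large $c$" depend only on $K$, $\omega$ and $\epsilon$. They never depend on the horizon or on the estimates.
- For a sequence $a=(a_j)$ in $\mathbb R^d$, $\|a\|$ is the largest absolute value of any coordinate of any $a_j$.
- A function on $\mathbb R^d$ is *unimodal* if it is a nonincreasing function of $|y|$.
- The *size* of a piece of trajectory is its duration plus the distance travelled along it.

### B. Problem Description

The following is in force throughout.

**Assumption II.1.**

1. *Symmetry.* For every orthogonal matrix $O$, the map $(v,u')\mapsto(v,Ou')$ carries $K(u,\cdot)$ to $K(Ou,\cdot)$. In particular, the speeds are i.i.d.
2. *Tumbling.* For some $\eta\in(0,1)$, $K(u,\cdot)$ is at least $\eta$ times the product of the speed law and the uniform law on the unit sphere.
3. *Speed.* The speed is not almost surely zero and has moments of all orders. If $d=1$, its law has an absolutely continuous component.

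These conditions give $|\rho|\le1-\eta$. In the plane, the first two hold if the turning angle is independent of the speed and has an even density bounded away from zero. Centered wrapped Cauchy and von Mises laws are examples. For $d=1$ and $\omega=0$, the class contains every random walk whose steps have an even density with all moments, however many modes it has.

We use the decomposition of [1]. With $m$ steps remaining, define the stopping costs
$$c_j'=c+J^*_{m-j}\quad(1\le j\le m),\qquad c'_{m+1}=0,$$
where $J_0^*=0$. Then
$$J_m^*=\inf_{\hat x_1,\dots,\hat x_m}\ \inf_\tau\ \mathbb E\Big[\sum_{1\le j<\tau}D(x_j,\hat x_j)+c'_\tau\Big], \tag{2}$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,m+1\}$. Indeed, once any randomization is fixed, the estimates before the first transmission form a deterministic sequence. After that transmission the problem restarts, by the Markov property and invariance under isometries.

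The sequence $J_m^*$ is nondecreasing. For $c\ge1$ it satisfies
$$J^*_{m+L}\le J_L^*+c+J_m^*,\qquad J_L^*\le Cb^2L. \tag{3}$$
The first bound comes from forcing a transmission at time $L$. It implies that $J_N^*/N$ converges. The second comes from transmitting every $\lceil b^2\rceil$ steps and using (4) below.

### C. Brief Survey of Related Work

Exact joint optimality of estimators that ignore silence was established by Hajek, Mitzel and Yang [2], Lipsa and Martins [3], and Nayyar et al. [4]. Their rearrangement arguments need linear dynamics with symmetric unimodal noise. Molin and Hirche [5] gave a scalar proof by reflection. They also found savings of about 45% from interpreting silence when the noise is symmetric but bimodal. For nonlinear sources, [6] designs both units by learning, without a bound relative to the joint optimum.

For Brownian motion, the square-root law and its quartic value function are known [7], [8]. Asymptotic lower bounds for tracking continuous semimartingales appear in [9], and a constant-factor policy for a fixed linear estimator appears in [10]. Neither of the last two treats inference from silence.

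We use the classical method of two-point rearrangement [11], [12] and the splitting of Markov kernels [13]. Our blocks are built in the spirit of strong uniform times [14]. The quantity $\sigma^2$ is the familiar mean-square growth rate of a correlated random walk [15].

Three features set the present results apart:

1. The steps may be correlated and need not be unimodal.
2. The comparison is with all estimators, on every finite horizon.
3. The long-run error per step vanishes in absolute terms. Symmetry and a Brownian limit alone do not imply this (Remark III.10).

## III. Two-Player Optimal Stopping at Large Costs

### A. Definitions and Preliminary Results

Call $M_k=z_k+\ell u_k$ the *anchor* of the particle. It is a martingale, and its increment $(v_k+\ell)u_{k+1}-\ell u_k$ has conditional second moment $\sigma^2$. Burkholder's inequality gives
$$\mathbb E\max_{j\le n}|z_j-z_0|^q\le C_qn^{q/2}\qquad(q\ge2). \tag{4}$$

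We generate each step by first tossing a coin of bias $\eta$. On heads, $u_{k+1}$ is uniform and independent of $v_k$, and we call $k$ a *tumble*. On tails we use the residual law, which has the same symmetry. The coin for time $k$, and an auxiliary uniform variable drawn with it, are revealed at time $k+1$. The state is Markov in the resulting filtration $(\mathcal F_k)$. Hence this extra information does not change the value of the stopping problems in (2).

Let $T_0\ge0$ be the first tumble. The pieces of motion between consecutive tumbles are called *excursions*. They are i.i.d. and independent of the motion up to $T_0$. Their law is invariant under orthogonal maps, and their sizes have all moments. It follows that
$$\mathbb Ez_{T_0}=\lim_k\mathbb Ez_k=M_0. \tag{5}$$
By the central limit theorem for regenerative processes, $(z_n-z_0)/\sqrt n$ converges in law to a non-degenerate isotropic Gaussian. In particular, $\sigma>0$.

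Place the origin at $M_0$. For position estimates $a=(a_1,\dots,a_m)$, define
$$r_j^a(z)=\gamma_j-|z-a_j|^2,\qquad \gamma_j=c_j'-c'_{j+1}-2\omega,$$
$$V_m(a)=\sup_\tau\mathbb E\sum_{1\le j<\tau}r^a_j(z_j).$$
For $j>m$, set $a_j=0$ and $r_j^a=0$. By (3), within the horizon,
$$\gamma_j\ge-2\omega,\qquad \sum_{j=t+1}^{t+L}\gamma_j\le c+Cb^2L. \tag{6}$$

Dynamic programming gives $V_m(a)=\mathbb EY_1^a(x_1)$, where $Y^a_j=0$ for $j>m$ and
$$Y_j^a(x)=\big(r_j^a(z)+\mathbb E[Y^a_{j+1}(x_{j+1})\mid x_j=x]\big)^+ .$$
The optimal rule $\tau^a$ stops at the first $j$ with $Y_j^a(x_j)=0$. We also need the value after a tumble,
$$W_t^a(z)=\mathbb E[Y^a_{t+1}(x_{t+1})\mid z_t=z,\ t\text{ is a tumble}].$$

**Lemma III.1.** We have $J_m^*=c_1'-\sup_aV_m(a)+O(1)$. Moreover, for every stopping time $\tau\le m+1$, the expected distortion of dead reckoning before $\tau$ is
$$\mathbb E\sum_{1\le j<\tau}(|z_j|^2+2\omega)+O(1).$$

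**Lemma III.2.** Let $c\ge1$. Start at any time $t$ from any state, with or without conditioning on a tumble at $t$.

1. The number $L$ of subsequent silent steps under the optimal rule satisfies
$$\mathbb EL\le Cb^2,\qquad \mathbb P(L>s)\le Ce^{-s/(Cb^2)}.$$
The optimal expected reward lies in $[0,Cb^4]$.
2. Moving every estimate by at most $R\le b$ changes that reward by at most $Cb^3R$.

Both lemmas are proved in Appendix B.

### B. Near-Optimality of Constant Estimates

Rewards are of order $b^4$. The next theorem shows that no sequence of estimates improves on the anchor by much more than $b$.

**Theorem III.3.** Under Assumption II.1, for each $\epsilon\in(0,1/10)$ and all large $c$,
$$V_m(a)\le V_m(0)+b^{1+5\epsilon}\qquad\text{for all }m\text{ and }a. \tag{7}$$

The proof rests on four lemmas. The first supplies the unimodality that the model lacks.

**Lemma III.4 (Unimodal blocks).** For each $q\ge1$, the excursions can be grouped into i.i.d. *blocks* by a randomized stopping rule that is invariant under orthogonal maps, so that:

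1. the duration $T$ and displacement $S$ of a block satisfy $\mathbb P(T=i,\,S\in dy)=g_i(y)\,dy$, with every $g_i$ unimodal;
2. the size of a block exceeds $s$ with probability at most $C_qs^{-q}$.

In the other three lemmas, $c$ is large, $w=b^\epsilon$, and (7) is assumed for all horizons shorter than $m$. We write $V$ for $V_m$.

**Lemma III.5 (Silent core).** There is a constant $\delta>0$ such that, if all $|a_i|\le\delta b$, then $Y_j^a(z,u)>0$ whenever $1\le j\le m$ and $|z|\le\delta b$.

**Lemma III.6 (Folding).**

1. For every $a$ there is $a'$ with $\|a'\|\le b^{1+\epsilon}$ and $V(a')\ge V(a)-C$.
2. Let $U(a)$ denote either $V(a)$, or $W_t^a(0)$ for a fixed $t$. Suppose $\|a\|\le R\le b^{1+\epsilon}$, with $R\ge3w$ in the case $U=V$. Then there is $a'$ with
$$\|a'\|\le\tfrac34R,\qquad U(a')\ge U(a)-Cb^{1+4\epsilon}.$$

The idea behind part 2 is to reflect the estimates toward the origin across a mirror. This loses nothing if the sensing unit never interrupts a block that starts near the mirror. For a random mirror, that restriction rarely affects a transmission.

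The condition $R\ge3w$ is needed because the initial heading breaks the symmetry near the origin. The last lemma removes this obstacle.

**Lemma III.7 (Initial heading).** If $\|a\|\le3w$, then
$$V(a)-V(0)=\mathbb E\big[W^a_{T_0}(0)-W^0_{T_0}(0)\big]+O(b^{1+2\epsilon}).$$

The four lemmas are proved in Appendices A to D, respectively.

*Proof of Theorem III.3.* We use induction on $m$. The case $m=0$ is trivial.

Given $a$, apply Lemma III.6(1), and then apply Lemma III.6(2) with $U=V$ a total of $O(\log b)$ times. This yields $a'$ with $\|a'\|\le3w$ and
$$V(a)\le V(a')+Cb^{1+4\epsilon}\log b .$$

Now fix $t$. Another $O(\log b)$ applications, with $U=W_t^{\cdot}(0)$, turn $a'$ into estimates of norm at most $b^{-3}$. Lemma III.2(2) then gives, uniformly in $t$,
$$W_t^{a'}(0)\le W_t^0(0)+Cb^{1+4\epsilon}\log b .$$

By Lemma III.7, $V(a)-V(0)\le Cb^{1+4\epsilon}\log b$. This is at most $b^{1+5\epsilon}$ once $c$ exceeds a threshold that does not depend on $m$. ∎

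### C. Near-Optimality of Dead Reckoning

**Theorem III.8.** Under Assumption II.1, for each $\epsilon>0$ there is $c_0$ such that, for all $c\ge c_0$ and all $N$,
$$0\le J_N^{\rm dr}-J_N^*\le c^\epsilon\big(c^{1/4}+Nc^{-1/4}\big).$$

*Proof.* Use dead reckoning. Whenever a cycle begins with $m$ steps left, use the stopping rule that is optimal for $V_m(0)$. Let $J$ be the resulting total cost.

Apply Lemma III.1 and Theorem III.3 with an exponent $\epsilon'$. In each cycle, our choice attains the right side of (2) to within $\Delta=b^{1+5\epsilon'}+C$. The expected number of cycles is at most $1+J/c$. Summing over cycles,
$$J-J_N^*\le\Delta(1+J/c).$$
For large $c$ we have $\Delta\le c/2$. Hence, by (3),
$$J-J_N^*\le2\Delta(1+J_N^*/c)\le2\Delta(1+CN/b^2).$$
Choosing $\epsilon'$ small enough completes the proof. ∎

**Corollary III.9.** In the planar model under Assumption II.1, start every sub-problem in Procedure 1 of [1] from the dead-reckoning estimates. After any number of iterations, the resulting scheme satisfies the bound of Theorem III.8.

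*Proof.* The first policy update is a best response to dead reckoning, and later updates do not raise the cost. The value of a sub-problem is nondecreasing in its stopping costs. Backward induction shows that the resulting cost is at most $J_N^{\rm dr}$. ∎

**Remark III.10.** The nonsingularity condition for $d=1$ cannot be dropped. Take the simple random walk with $\omega=0$. For an integer $k\ge1$, put $s=k(k+1)$ and $c=s^2/6$. The expected increment of $z^4$ is $6z^2+1$. So with dead reckoning and any bounded $\tau$,
$$c+\mathbb E\sum_{j<\tau}z_j^2-\frac s3\,\mathbb E\tau=\frac16\,\mathbb E\big[(z_\tau^2-k^2)(z_\tau^2-(k+1)^2)\big]\ge0 .$$
The long-run cost of dead reckoning is therefore at least $s/3$.

Now use the estimate $1/2$ and transmit on reaching $-k$ or $k+1$. A cycle has mean length $s$ and mean distortion at most $(s^2-s/2)/6$. The long-run cost is at most $s/3-1/12$, so the gap does not vanish.

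## IV. The Optimal Cost, with Application to Animal Tracking

Let $J_N^{\rm dist}$ be the cost of the *distance rule*. It holds the last reported state and transmits when the position is at least $\beta_c$ away from the reported one.

**Theorem IV.1.** Under Assumption II.1, for all large $c$ and all $N$,
$$N\lambda_c-C(N+c)\le J_N^*\le J_N^{\rm dist}\le N\lambda_c+C(N+c).$$

*Proof.* Let $\mathcal L$ denote the expected one-step increment of a function of the state. Put $A=M\cdot u$, $B=A^2-|M|^2/d$ and $\kappa=(2+4/d)\sigma^2$.

By symmetry, each vector-valued moment of a step is a multiple of $u$. Each matrix-valued moment is a combination of $I$ and $uu^T$. Expanding, we find $\mathcal L|M|^2=\sigma^2$ and
$$\mathcal L|M|^4-\kappa|M|^2\in\operatorname{span}\{1,A,B\},$$
$$\mathcal LB+(1-\rho_2)B\in\operatorname{span}\{1,A\},\qquad \mathcal LA+(1-\rho)A\in\operatorname{span}\{1\}.$$
Here $\rho_2=(d\,\mathbb E(u_0\cdot u_1)^2-1)/(d-1)<1$ for $d\ge2$, and $B=0$ for $d=1$.

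Since $|z|^2=|M|^2-2\ell A+\ell^2$, there are constants $k_0,k_1,k_2$, independent of $c$, such that
$$Q=\frac{(|M|^2-\beta_c^2)^2}{\kappa}+k_2B+k_1A\quad\text{satisfies}\quad \mathcal LQ=|z|^2-\lambda_c+k_0 .$$
We have $Q\ge-C\sqrt c$ everywhere. Also $Q(x_0)=c+O(\sqrt c)$ when $|M_0|\le|\ell|$. For such a start and any bounded $\tau$,
$$c+\mathbb E\sum_{0\le j<\tau}|z_j|^2=(\lambda_c-k_0)\mathbb E\tau+\mathbb EQ(x_\tau)+O(\sqrt c). \tag{8}$$

*Lower bound.* Take an optimal policy for dead reckoning, and close its last cycle with a fictitious transmission at time $N+1$. By (8) and Lemma III.1, each cycle has expected cost at least $(\lambda_c-C)\mathbb E\tau-C\sqrt c$.

The cycle lengths sum to $N+1$. Their expected number is at most $1+J_N^{\rm dr}/c\le C(1+N/\sqrt c)$. Hence $J_N^{\rm dr}\ge N\lambda_c-C(N+c)$. Theorem III.8 transfers this bound to $J_N^*$.

*Upper bound.* Put the origin at $z_0$, and let $\tau$ be the first time that $|z_j|\ge\beta_c$.

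From any state within distance $y$ of this sphere, the particle exits within $C(1+y)^2$ steps with probability at least $1/4$. This follows from the central limit theorem in the outward direction. So the expected time spent within distance $y$ of the sphere before $\tau$ is at most $C(1+y)^2$. In particular, the expected exit time from any state is at most $C\sqrt c$, and
$$\mathbb P(|z_\tau|-\beta_c>s)\le\sum_{i\ge0}C(2+i)^2\,\mathbb P(v_0>s+i).$$
The overshoot therefore has a bounded fourth moment, which gives $\mathbb EQ(x_\tau)\le C\sqrt c$.

Identity (8) extends to this $\tau$ by dominated convergence. Also $\sigma^2\mathbb E\tau=\mathbb E|M_\tau|^2-\ell^2\ge\beta_c^2/2$. Thus a cycle costs at most $(\lambda_c+C)\mathbb E\tau$ in expectation.

The cycles that begin before time $N$ have expected total length at most $N+C\sqrt c$. Wald's identity completes the proof. ∎

The African buffalo model of [1] has Weibull speeds with shape $1.35$ and scale $4.66$ meters. Its turning angles are centered wrapped Cauchy with parameter $0.65$. Taking the two independent, Assumption II.1 holds, with $\ell\approx7.9$ meters and $\sigma\approx9.8$ meters.

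The jointly optimal long-run cost per step is then $\sigma\sqrt c+O(1)$. A collar that reports after a net displacement of $\beta_c\approx4.4\,c^{1/4}$ meters is optimal up to a bounded term. This describes the regime of rare reports. It does not apply to the value $c=10$ used in [1], where about one step in three is reported.

## Appendix

An event is called *negligible* if its probability is $O(b^{-40})$. By the Cauchy–Schwarz inequality, a variable of $L^2$ norm $O(b^{20})$ contributes $O(1)$ on such an event.

### A. Smoothing, and Proof of Lemma III.4

Let $\pi$ be the law on $\mathbb Z\times\mathbb R^d$ of the duration and displacement of an excursion. Let $\partial,\partial'$ denote spatial partial derivatives or the first difference in time.

**Lemma A.1.** For large $n$, $\pi^{*n}$ dominates a density $f_n$ of mass at least $1-e^{-n/C}$, with
$$\|\partial f_n\|_\infty\le Cn^{-(d+2)/2},\qquad \|\partial\partial'f_n\|_1\le C/n.$$

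*Proof.* Let $\pi_1$ be the displacement law of an excursion of duration one. The law $\pi_1^{*2}$ has an absolutely continuous component, by isotropy if $d\ge2$ and by assumption if $d=1$. It therefore dominates a bounded, even, non-zero function $f\ge0$.

The function $f*f$ is continuous and positive near the origin. So on any given ball, some power of $\pi_1$ dominates a multiple of Lebesgue measure. Append one more excursion, of duration one or two and of bounded size. This shows that some power of $\pi$ dominates a multiple of a time shift of $\upsilon$, the uniform law on $\{0,1\}\times[-1,1]^d$.

By a binomial tail bound, $\pi^{*n}$ dominates $f_n=\alpha_n*\upsilon^{*\lfloor n/C\rfloor}$, where $\alpha_n$ has mass between $1-e^{-n/C}$ and $1$.

The law $\upsilon^{*n}$ is a product of $d+1$ one-dimensional laws. Each has a single peak, of height $O(n^{-1/2})$. Hence
$$\|\upsilon^{*n}\|_\infty\le Cn^{-(d+1)/2},\qquad \|\partial\upsilon^{*n}\|_1\le Cn^{-1/2}.$$
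Splitting the convolution power into two halves gives both bounds. ∎

*Proof of Lemma III.4.* Let $\varsigma^2$ be the variance of one coordinate of an excursion's displacement. Duration and displacement are uncorrelated, by symmetry.

After centering and rescaling by $\sqrt n$, the densities $f_n$ have a common Lipschitz constant. They converge weakly by the central limit theorem, and hence locally uniformly. The limit is a Gaussian in time multiplied by an isotropic Gaussian in space.

For $r\ge0$, put $n(r)=\max(n_0,\lceil r^2/\varsigma^2\rceil)$. Start uniformly on the sphere of radius $r$ and run $n(r)$ excursions. Let $\Lambda_r$ be the joint law of the elapsed time and the final position.

Consider a Gaussian of coordinate variance $h\ge r^2$ whose center is uniform on that sphere. Its density is proportional to an average of the functions
$$y\mapsto e^{-|y|^2/(2h)}\cosh(y\cdot y'/h),\qquad |y'|=r.$$
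Each of these decreases along rays, because $\tanh s\le s$ for $s\ge0$. So the density is unimodal.

Fix $\theta>0$. Truncate the Gaussian approximation of $\Lambda_r$ to a large time window and a large ball, and multiply it by $1-\theta/2$. For large $n_0$ and every $r$, local uniform convergence then gives a measure $\Lambda_r^0\le\Lambda_r$ of mass at least $1-\theta$. Its spatial density is unimodal at every time.

We build a block in stages. If the current displacement from the start of the block has length $r$, run $n(r)$ more excursions. End the block with probability $d\Lambda_r^0/d\Lambda_r$, evaluated at the stage's duration and the new total displacement. Otherwise begin another stage.

We may take this derivative to depend on the displacement only through its length. The rule is then invariant under orthogonal maps. Given the earlier radii, times and rejections, the current displacement is uniform on its sphere, so the stage has law $\Lambda_r$. The law of $(T,S)$ is thus a mixture of time shifts of the measures $\Lambda_r^0$. This proves part 1.

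Let $r'$ be the radius after a stage, and put $p=2q$. The moment bound for i.i.d. sums gives $\mathbb E\,n(r')^{2p}\le C_p^2\,n(r)^{2p}$, with $C_p$ independent of $n_0$. Therefore
$$\mathbb E[n(r')^p;\ \text{rejection}]\le C_p\sqrt\theta\,n(r)^p\le2^{-p}n(r)^p$$
for small $\theta$. By Minkowski's inequality, the number $\nu$ of excursions in a block satisfies $\|\nu\|_p\le2n_0$.

If a block has size greater than $s$, then either $\nu>\sqrt s$ or one of the first $\lfloor\sqrt s\rfloor$ excursions has size greater than $\sqrt s$. This proves part 2. ∎

### B. Proofs of Lemmas III.1, III.2 and III.5

*Proof of Lemma III.1.* Put $e_j=\mathbb E[u_j;\tau>j]$. Then $e_j=\rho e_{j-1}-\mathbb E[u_j;\tau=j]$, so $\sum_{j\ge1}|e_j|\le2/(1-|\rho|)$. For any fixed unit vectors $\hat u_j$, it follows that
$$\mathbb E\sum_{1\le j<\tau}|u_j-\hat u_j|^2=2\,\mathbb E(\tau-1)+O(1).$$
Substituting in (2) gives the first statement.

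Dead reckoning differs from the anchor by $\ell\rho^ju_0$. By (4), this changes the expected distortion by at most $C\sum_j|\rho|^j\sqrt j=O(1)$. ∎

*Proof of Lemma III.2.* First consider starts without conditioning. Let $s\le m$ be the supremum of $\mathbb EL$ over all starting times and states. We may assume that $s$ exceeds a large constant.

The Markov property gives $\mathbb E(L-i)^+\le s\,\mathbb P(L\ge i)$, and hence $\mathbb EL^2\le4s^2$. Choose a start with $\mathbb EL\ge s/2$. By the Paley–Zygmund inequality, $\mathbb P(L\ge s/4)\ge1/64$.

By the central limit theorem, for all large $i$ and all $y$,
$$\mathbb P(|z_{t+i}-y|^2\le i/C)\le1/128 .$$
Summing over $s/8\le i\le s/4$ shows that the expected total position error during silence is at least $s^2/C$.

From any start, the optimal reward is non-negative. So (6) gives
$$\mathbb E\sum_{j=t+1}^{t+L}|z_j-a_j|^2\le c+Cb^2s. \tag{9}$$
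Thus $s^2\le C(b^4+b^2s)$, and $s\le Cb^2$. Iterating Markov's inequality gives the exponential tail, and (6) bounds the reward. Conditioning on a tumble multiplies these bounds by at most $1/\eta$.

For part 2, keep the optimal rule and move the estimates. By (9) and the Cauchy–Schwarz inequality, the loss is at most
$$\mathbb E\sum_{j=t+1}^{t+L}\big(2R|z_j-a_j|+R^2\big)\le Cb^3R .$$
Exchanging the two sequences gives the reverse bound. ∎

*Proof of Lemma III.5.* The quantity $\mathbb E[Y^a_{j+1}(x_{j+1})\mid x_j=x]$ is the optimal reward in a sub-problem with $m-j$ steps. Its estimates lie within $2\delta b+|\ell|$ of the anchor of $x$. By Lemma III.2(2), the induction hypothesis and Lemma III.1, it is at least
$$c'_{j+1}-J^*_{m-j}-b^{1+5\epsilon}-C\delta b^4-Cb^3 .$$
Add $r_j^a(z)$ and use $c'_j=c+J^*_{m-j}$. The sum is at least $c-C\delta b^4-Cb^3$, which is positive for small $\delta$ and large $c$. ∎

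### C. Proof of Lemma III.6

Put $n=\lceil b^{2+\epsilon}\rceil$, and count steps from the starting time. By Lemma III.2 and (4), the following event is negligible:
$$\mathcal B=\{\tau^a>n\}\cup\Big\{\max_{j\le2n}|z_j|>b^{1+\epsilon}\Big\}.$$

For part 1, project the estimates onto the cube $[-b^{1+\epsilon},b^{1+\epsilon}]^d$ and stop at $\min(\tau^a,n+1)$. Outside $\mathcal B$ the reward does not decrease. The old reward is at most $c+Cb^2\tau^a$, and the new one is at least $-C\sum_{j\le n}(|z_j|^2+b^4)$. So $\mathcal B$ contributes $O(1)$ to the loss.

For part 2, use blocks with $q=50/\epsilon$. A block that starts at time $t$ and has duration $T$ occupies times $t+1,\dots,t+T$.

A *mirror* is a hyperplane $\{y\cdot e=s\}$ with $|e|=1$ and $s>0$. Let $H=\{y\cdot e\le s\}$, and let $\bar y$ be the reflection of $y$. The *fold* $a^H$ replaces each $a_j\notin H$ by $\bar a_j$. Folding does not increase $|a_j|$.

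Call a block *near* if it starts within distance $w$ of the mirror, and *far* otherwise. A stopping rule is *restricted* if it obeys the following conditions.

- **(R1)** In a near block, it either stops at the first step or stays silent throughout, up to the horizon. The choice depends only on what happened before the block.
- **(R2)** In a far block, it stops no later than when the particle is more than $w$ from the block's starting point.
- **(R3)** If $U=V$, then at times $j\le T_0$ it stops no later than when $|z_j|>w$.

Let $U_H(a)\le U(a)$ be the optimal reward over restricted rules.

**Claim 1.** $U_H(a)\le U_H(a^H)$, provided that $s\ge w$ in the case $U=V$.

For pairs of reals, write $(\alpha,\beta)\preceq(\alpha',\beta')$ if
$$\max(\alpha,\beta)\le\alpha'\quad\text{and}\quad\alpha+\beta\le\alpha'+\beta'.$$
This relation is preserved by sums and averages. It is also preserved by taking positive parts, since $\alpha^++\beta^+=\max(0,\alpha,\beta,\alpha+\beta)$.

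For functions, write $f\preceq f'$ if $(f(y),f(\bar y))\preceq(f'(y),f'(\bar y))$ for all $y\in H$. Then $r_j^a\preceq r_j^{a^H}$.

Convolution with a unimodal $g\ge0$ preserves the relation. Indeed, for $z\in H$, the pair $(g*f(z),\,g*f(\bar z))$ equals
$$\int_H\Big[\big(g(z-y)-g(z-\bar y)\big)\big(f(y),f(\bar y)\big)+g(z-\bar y)\big(f(y)+f(\bar y)\big)(1,1)\Big]dy,$$
and both weights are non-negative.

Let $G_t^a(z)$ be the restricted value when a block starts at $(t,z)$. We prove $G_t^a\preceq G_t^{a^H}$ by backward induction. Both sides vanish for $t\ge m$. Note that $z$ and $\bar z$ are either both near or both far.

In a near block, orthogonal invariance removes the cross terms in the squared error. Hence
$$G_t^a(z)=\Big(\sum_{i\ge1}\mathbb P(T\ge i)\,r^a_{t+i}(z)-h_t+\sum_{i\ge1}g_i*G^a_{t+i}(z)\Big)^+,$$
where $h_t$ depends on neither $z$ nor $a$. Every operation here preserves $\preceq$.

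For a far block from $z\in H$, realize the block from $\bar z$ as its mirror image. This has the correct law, by symmetry. The value $Z_j$ at time $j$ inside a block is zero if $j>m$ or if (R2) forces a stop. Otherwise
$$Z_j=\Big(r_j^a(z_j)+\mathbb E\big[1_{\mathcal E_j}G_j^a(z_j)+1_{\mathcal E_j^c}Z_{j+1}\mid\mathcal F_j\big]\Big)^+,$$
where $\mathcal E_j$ is the event that the block ends at $j$.

The two blocks have the same filtration, end time and forced stopping time. By (R2), the one from $z$ stays in $H$ before its forced stop. Backward induction on $j$ shows that their pair of values for $a$ is $\preceq$ their pair for $a^H$. Taking expectations at $j=t+1$ completes the induction on $t$.

In particular, $G_t^a\le G_t^{a^H}$ on $H$. This settles the case $U=W_t^{\cdot}(0)$. If $U=V$, condition (R3) keeps the initial silent motion in $H$, where also $r_j^a\le r_j^{a^H}$. The claim follows. □

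**Claim 2.** For every mirror,
$$U(a)-U_H(a)\le Cb^{2+3\epsilon}\,\mathbb P\big(\tau^a\le m,\ |z_{\tau^a}\cdot e-s|\le2w\big)+C .$$

Start from $\tau^a$, capped at $n+1$ steps. If this stop falls in a near block, postpone it to the first step of the next block, or to $m+1$ if that comes earlier. Then impose (R2) and (R3). The resulting rule is restricted.

Enlarge $\mathcal B$ by the event that the initial piece, or one of the first $n+1$ blocks, has size greater than $w/2$. It remains negligible. The new reward is at least $-C(\Xi+b^2)^3$, where $\Xi$ is the total size of these pieces. Since $\|\Xi\|_6\le Cn$, the enlarged event contributes $O(1)$.

Outside it, (R2) and (R3) never intervene. A postponement requires $\tau^a\le m$ and $z_{\tau^a}$ within $2w$ of the mirror. It lasts at most $w$ steps, and by (6) each step loses at most $Cb^{2+2\epsilon}$. □

**Choice of mirrors.** Fix a small spherical cap. Draw $e$ uniformly from it, and draw $s$ independently and uniformly from $[R/3,R/2]$. For every $y$,
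$$\mathbb P(|y\cdot e-s|\le2w)\le\frac{Cw}{\max(|y|,R)}. \tag{10}$$
If $|y|\le R$, this follows from the randomness of $s$. If $|y|>R$, we may assume $|y|\ge8w$. The event then confines $e\cdot y/|y|$ to an interval of length $4w/|y|$ inside $[-3/4,3/4]$. There this variable has a bounded density when $d\ge2$, and no mass when $d=1$.

Suppose all $|a_j|\le\sqrt d\,R$. Either $\sqrt d\,R>\delta b$, or Lemma III.5 gives $|z_{\tau^a}|>\delta b$ on $\{\tau^a\le m\}$. In both cases, (10) is at most $Cw/b$ at $y=z_{\tau^a}$. Averaging Claim 2 and applying Claim 1, we find a mirror with normal in the cap for which
$$U(a^H)\ge U(a)-Cb^{1+4\epsilon}.$$

Do this $2d$ times in succession, with caps centered at the signed coordinate directions. If the normals were exactly these directions, the folds would map $[-R,R]^d$ into $[-R/2,R/2]^d$, for any offsets in $[R/3,R/2]$. By uniform continuity and scaling, caps of a small fixed size give an image inside $[-3R/4,3R/4]^d$. This proves part 2. ∎

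### D. Proof of Lemma III.7

Let $k=\lceil b^{2-\epsilon}\rceil$, and let $T'$ be the end of the $k$-th excursion after $T_0$. Put $\zeta=z_{T_0}$. By (5), $\mathbb E\zeta=0$.

Outside a negligible event, $T'\le b^{2-\epsilon/2}$, and both $z_j$ and $z_j-\zeta$ stay in the ball of radius $\delta b$ for $j\le T'$. By Lemma III.5, the optimal rules are then silent through time $\min(T',m)$. Hence
$$V(a)=\mathbb E\Big[\sum_{1\le j\le T'}r_j^a(z_j)+W^a_{T'}(z_{T'})\Big]+O(1),$$
$$\mathbb EW^a_{T_0}(0)=\mathbb E\Big[\sum_{T_0<j\le T'}r_j^a(z_j-\zeta)+W^a_{T'}(z_{T'}-\zeta)\Big]+O(1).$$
The same identities hold for $a=0$. We use them to bound
$$V(a)-V(0)-\mathbb E\big[W^a_{T_0}(0)-W^0_{T_0}(0)\big].$$

The running rewards contribute
$$\mathbb E\sum_{1\le j\le T_0}(2a_j\cdot z_j-|a_j|^2)+2\,\mathbb E\Big[\zeta\cdot\sum_{T_0<j\le T'}a_j\Big].$$
The first term is $O(w^2)$. The sum in the second differs by at most $CwT_0$ from $\sum_{1\le j\le T'-T_0}a_j$, which is independent of $\zeta$. So the second term is $O(w)$.

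For the terminal rewards, put $F(t,z)=W^a_t(z)-W^0_t(z)$. By Lemma III.2(2), $\|F\|_\infty\le Cb^3w$. The pair $(T'-T_0,\,z_{T'}-\zeta)$ has law $\pi^{*k}$ and is independent of $(T_0,\zeta)$. With $f_k$ from Lemma A.1, define
$$h(t,z)=\sum_{t'}\int F(t+t',z+z')f_k(t',z')\,dz' .$$
The terminal rewards contribute $\mathbb E[h(T_0,\zeta)-h(T_0,0)]+O(1)$.

Lemma A.1 gives $\|\partial\partial'h\|_\infty\le Cb^3w/k$. Therefore
$$h(T_0,\zeta)-h(T_0,0)=\nabla_zh(0,0)\cdot\zeta+O\Big(\frac{b^3w}{k}\big(|\zeta|^2+T_0|\zeta|\big)\Big).$$
The linear term has mean zero, and the remainder has mean $O(b^{1+2\epsilon})$. ∎
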